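\documentclass[aps,prx,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Information-Loss Barren Plateaus Beyond Independent Layers:\\ $k$ Bits of Correlation Expose Only $\Theta(k)$ Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parameterized quantum circuit can become insensitive to one of its gates even when the measured observable does not concentrate. Li, Wu, Li and Yung bounded the gradient variance by the information that remains in the measurement light cone, for a locally scrambling block followed by an independent block. We remove both the independence assumption and the dependence on the size of the light cone. If the second block has $k$ bits of information about the random single-qubit gates of the first, then the light cone can be replaced by its most informative subset of $\mathcal O(k+\log(1/\eta))$ qubits, at the cost of an absolute constant factor and an additive error $\eta$. Conversely, $k$ bits suffice to extract the information held by $\Omega(k)$ qubits, using an observable of unit normalized Hilbert--Schmidt norm. In this normalization, and for $k\ge\log n$, information loss on $\Theta(k)$ qubits is therefore necessary and sufficient for a plateau to survive $\Theta(k)$ bits of correlation. The proof uses a weighted hypercontractive inequality whose constants depend neither on the number of variables nor on the degree.
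\end{abstract}

\maketitle

\section*{Introduction}

Many proposed uses of near-term quantum computers rely on training a parameterized quantum circuit (PQC)~\cite{vqa}. Training requires gradients that can be resolved with a reasonable number of measurements. On a barren plateau (BP) this fails, because typical gradients vanish rapidly with the number $n$ of qubits~\cite{mcclean}. Known causes include global cost functions~\cite{cerezo}, entanglement~\cite{marrero} and noise~\cite{wang}.

Li, Wu, Li and Yung~\cite{li} distinguished concentration of the final observable from a mid-circuit effect that they call information loss. They place a gate between a locally scrambling block $V$ and an independent block $U$. Their Theorem~2 bounds its gradient variance by the part of the intermediate state that responds to the gate and lies in the light cone $\Gamma$ of the measurement. The theorem has two limitations. First, its right-hand side is exponentially large in $|\Gamma|$ when the state on $\Gamma$ is pure, as happens for a pure input once the light cone covers the system. Second, it does not describe how the variance depends on correlations between $U$ and $V$, which Ref.~\cite{li} studies through a single echo circuit. Such correlations arise whenever the blocks share parameters, or $U$ is adjusted using measurements made with a fixed $V$. This leads us to ask: \textit{How much of the light cone can a circuit exploit if it knows only $k$ bits about the scrambling that precedes it?}

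We show that the answer is $\Theta(k)$ qubits. Theorem~\ref{thm:upper} bounds the gradient variance by the quantity of Ref.~\cite{li}, evaluated on subsets of that size rather than on $\Gamma$. It allows any input state, any light cone and any way of distributing the $k$ bits over the qubits. Theorem~\ref{thm:lower} gives the converse. It also shows that the bound of Ref.~\cite{li} is the exact worst-case variance when the correlation is unlimited.

Earlier methods cover the two ends of this problem. For independent blocks, orthogonality of Pauli components gives exact second moments~\cite{uvarov,letcher,angrisani}. For an arbitrary observable on a given subsystem, the response is bounded by the quantum Fisher information of that entire subsystem~\cite{karjula}. In between, one can compare the correlated ensemble with an independent one by a change of measure; see Ref.~\cite{nishiyama} for divergence bounds on gradients. Applied to second moments, this comparison costs a factor $2^k$. In our examples the true variance grows only linearly in $k$.

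Our proof builds on two lines of work. Replacing bounded side information by a few fixed coordinates is the presampling idea of Refs.~\cite{unruh,coretti}, and we use the density-restoring argument of G\"o\"os \textit{et al.}~\cite{goos}. Restrictions play a related role in global hypercontractivity~\cite{keevash}. The coordinates that are not fixed still contribute to the gradient. To control them we follow Blei's principle that the moments of a sparse Rademacher chaos are governed by how many of its terms fit inside a small set of variables~\cite{blei,bleijanson}. Those results, like the two-sided moment estimates of Refs.~\cite{latala,meller}, concern chaoses of a fixed order. Here the order grows with $k$, so we prove a weighted form of Bonami's inequality~\cite{bonami} that is uniform in the order.

\section*{Background}

Let $\rho_0$ be an $n$-qubit state, $O$ a Hermitian operator and $G$ a nonidentity Pauli operator. We consider the cost function
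\[
C(\theta)=\Tr\bigl[O\,Ue^{-i\theta G}\rho_V\,e^{i\theta G}U^\dagger\bigr],\qquad \rho_V=V\rho_0V^\dagger .
\]
The parameter $\theta$ has a BP if $\Var(\partial_\theta C)=2^{-\Omega(n)}$. We speak of a \emph{superpolynomial plateau} if $\Var(\partial_\theta C)=n^{-\omega(1)}$. Unitaries are identified up to phase.

\begin{definition}[Local scrambling~\cite{caro,li}]
A random unitary $V$ is locally scrambling if multiplying it on the left by any fixed product of single-qubit Clifford gates preserves its distribution.
\end{definition}

Let $\Gamma$ be a fixed set of qubits containing $\supp G$ and every realization of $\supp(U^\dagger OU)$. The choice $\Gamma=[n]$ is always allowed. For a Pauli operator $P$ put $\lambda_P=\Tr(P\rho_V)$. The information retained in $T\subseteq\Gamma$, and its largest value on $K$ qubits, are measured by
\begin{equation}
X_V(T)=\sum_{\substack{\supp P\subseteq T\\ PG=-GP}}\lambda_P^2,
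\qquad
\Lambda_K=\E\max_{T\subseteq\Gamma,\ |T|\le K}X_V(T).
\end{equation}
In the notation of Ref.~\cite{li}, $X_V(T)=2^{|T|}D^2_{\rm HS}[\varrho_T(V)]$, where $\varrho_T$ is the effective reduced state. Theorem~2 of that paper states that, for locally scrambling $V$ and independent $U$,
\begin{equation}
\Var(\partial_\theta C)\le4\|O\|_\infty^2\,\Lambda_{|\Gamma|}.
\label{eq:old}
\end{equation}

\section*{Setup}

Everything that follows $V$ enters the gradient through $M=e^{i\theta G}U^\dagger OUe^{-i\theta G}$, since
\[
\partial_\theta C=\Tr\bigl(i[G,M]\rho_V\bigr).
\]
We use the normalized Hilbert--Schmidt norm $\|M\|_2^2=2^{-n}\Tr M^2$, for which $\|M\|_2=\|O\|_2\le\|O\|_\infty$. A \emph{readout} is a random Hermitian operator $M$ supported in $\Gamma$ with $\|M\|_2\le1$. For a general observable, our upper bounds are multiplied by $\|O\|_2^2$. They also hold, with the factor $\|O\|_\infty^2$, if $U$ is replaced by a quantum channel.

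Every locally scrambling unitary can be written as
\begin{equation}
V=FW,\qquad F=F_1\otimes\cdots\otimes F_n,
\end{equation}
where the $F_i$ are independent and uniform on the $24$ single-qubit Clifford gates, and $F$ is independent of $W$. Indeed, one may draw a fresh $F$ and put $W=F^\dagger V$. We fix any such factorization and call $F$ the \emph{frame}. Correlation is measured by the following conditional form of maximal leakage~\cite{issa}.

\begin{definition}[Leakage]\label{def:leak}
Let $k\ge0$ be an integer. A readout has leakage at most $k$ if there is a probability kernel $Q$ such that, almost surely,
\[
\Pr(M\in\cdot\mid F,W)\le2^k\,Q(\cdot\mid W).
\]
We write $\cV(k)$ for the supremum of $\Var(\partial_\theta C)$ over these readouts.
\end{definition}

Only information about the frame is charged, so the readout may know $W$ completely. Suppose $M$ is determined by $W$, fresh randomness and a $k$-bit message that depends arbitrarily on everything else. Then its leakage is at most $k$, as one sees by letting $Q$ use a uniformly random message. This covers a block $U$ trained with $k$ adaptive binary measurement outcomes while $V$ is held fixed. A block that reuses $W$ and $q$ of the gates $F_i$ has leakage at most $5q$. Every readout has leakage at most $5n$.

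Finally, for $S\subseteq\Gamma$ meeting $\supp G$, define
\[
w_S=\sum_{\supp P=S}\lambda_P^2,
\]
and set $w_S=0$ for all other $S$. These weights do not depend on the frame. The purity of a reduced state is at most one, so $w_S\le2^{|S|}$. Hence
\begin{equation}
\Xi_j:=\E\max_{|S|>j}3^{-|S|}w_S\le(2/3)^{j+1},
\label{eq:xi}
\end{equation}
where an empty maximum is zero.

\section*{BPs in Independent Layers}

We first record what standard second-moment arguments give. Expand $i[G,M]=2\sum_Pm_PP$. Only Pauli operators that are supported in $\Gamma$ and anticommute with $G$ occur, and
\begin{equation}
\partial_\theta C=2\sum_Pm_P\lambda_P,\qquad\sum_Pm_P^2\le1.
\label{eq:grad}
\end{equation}
If $M$ is independent of $V$, the Pauli-mixing calculation of Refs.~\cite{uvarov,angrisani}, recalled in Methods, yields
\begin{equation}
\Var(\partial_\theta C)=4\sum_S3^{-|S|}\,\E w_S\sum_{\supp P=S}\E m_P^2\le4\max_S3^{-|S|}\E w_S .
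\label{eq:indep}
\end{equation}
Thus large supports are exponentially suppressed for independent layers, whatever the size of $\Gamma$.

For correlated layers there are two immediate estimates. One applies Cauchy--Schwarz to Eq.~\eqref{eq:grad}. The other combines Definition~\ref{def:leak} with Eq.~\eqref{eq:indep} at fixed $W$. They give
\begin{equation}
\cV(k)\le4\Lambda_{|\Gamma|},\qquad\cV(k)\le2^{k+2}\,\Xi_0 .
\label{eq:easy}
\end{equation}
The first recovers Eq.~\eqref{eq:old}. The examples below show that both can be exponentially far from the truth at the same time.

\section*{BPs in Correlated Layers}

Our main result replaces the light cone by a subset whose size is set by the leakage.

\begin{theorem}[Information loss under bounded leakage]\label{thm:upper}
Let $V$ be locally scrambling, and let $M$ be a readout with leakage at most $k$. For every integer $j\ge1$,
\begin{equation}
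\E(\partial_\theta C)^2\le270\,\Lambda_{1400(k+2j)}+2^{k+3}\,\Xi_j .
\label{eq:main}
\end{equation}
In particular, for every integer $s\ge1$,
\begin{equation}
\cV(k)\le270\,\Lambda_{7000(k+s)}+6\,(2/3)^s .
\label{eq:simple}
\end{equation}
\end{theorem}

The constants are not optimized, but they are independent of $n$, $\Gamma$, $G$, $\rho_0$ and $k$. Note that $\Lambda_K$ involves a single subset for each realization of $V$, although the $k$ bits may depend on all $n$ gates of the frame and the readout may act on every qubit. The linear relation between bits and qubits is optimal.

\begin{theorem}[Converse]\label{thm:lower}
For every locally scrambling $V$ and every $k\ge0$,
\[
\cV(k)\ge\max\Bigl\{\tfrac{16}{9}\,\Lambda_{\lfloor k/5\rfloor},\ 4\,\Xi_0\Bigr\}.
\]
If $k\ge5|\Gamma|$, then $\cV(k)=4\Lambda_{|\Gamma|}$.
\end{theorem}

Both theorems hold for each ensemble separately, so they turn the sufficient condition of Ref.~\cite{li} into a characterization.

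\begin{corollary}[Plateaus that survive correlation]\label{cor}
Consider a sequence of locally scrambling circuits, and let $k_n\ge\log_2n$ be integers. The following are equivalent:
\begin{enumerate}
\item[(i)] $\cV(ak_n)=n^{-\omega(1)}$ for every fixed positive integer $a$;
\item[(ii)] $\Lambda_{ak_n}=n^{-\omega(1)}$ for every fixed positive integer $a$.
\end{enumerate}
Likewise, $\cV(\lfloor an\rfloor)=2^{-\Omega(n)}$ for some $a>0$ if and only if $\Lambda_{\lfloor a'n\rfloor}=2^{-\Omega(n)}$ for some $a'>0$.
\end{corollary}

\begin{remark}\label{rem:mi}
Suppose only that $\|M\|_\infty\le1$ and that the conditional mutual information $I(M;F\mid W)$ is at most $I$ bits. Then Eq.~\eqref{eq:main} holds for every $k\ge1$ after adding $4(I+1)/k$ to its right-hand side.
\end{remark}

\begin{remark}
An exponentially small additive term cannot be avoided. Take $V=F$, $\Gamma=[n]$, $G=X_1$, and let $\rho_0$ be the equal mixture of $|0\rangle|{\rm GHZ}_+\rangle$ and $|1\rangle|{\rm GHZ}_-\rangle$. The only nonzero weight is $w_{[n]}=2^{n-2}$. Hence $\Lambda_{n-1}=0$, whereas $\cV(0)\ge(2/3)^n$.
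\end{remark}

The next two examples take $\Gamma=[n]$ and $G=X_1$, with $n$ sufficiently large. The symbol $c_0$ denotes a small positive absolute constant.

\begin{example}[Charge-conserving scrambling]\label{ex:1}
Let $n$ be even, and let $W\rho_0W^\dagger$ be a Haar-random pure state in the subspace of Hamming weight $n/2$. Then
\[
\cV(k)=\Theta(k/n^2)\qquad\text{for }\log_2n\le k\le c_0n .
\]
This order is attained with the observable $O=Z_1$. The bounds in Eq.~\eqref{eq:easy} are $\Omega(2^n)$ and $\Omega(2^k/n^2)$, respectively.
\end{example}

\begin{example}[Weak many-body correlations]\label{ex:2}
Let $b=\lceil\sqrt n\rceil$, $\tau=2^{-b}$ and $p=\lfloor(n-1)/b\rfloor$. Choose disjoint sets $B_1,\dots,B_p\subseteq\{2,\dots,n\}$ of size $b$, and a pure state $\sigma$ whose marginals on at most $n/10$ qubits are maximally mixed. Take $V=F$ and
\[
\rho_0=(1-p\tau)\,\sigma+\tau\sum_{i=1}^p2^{-n}\Bigl(\mathbf 1+Z_1\prod_{l\in B_i}Z_l\Bigr).
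\]
Then $\cV(k)=\Theta(4^{-b}k/b)$ for $10b\le k\le c_0n$. Both bounds in Eq.~\eqref{eq:easy} diverge with $n$ throughout this range.
\end{example}

In Example~\ref{ex:2}, a superpolynomial plateau survives linearly many bits of correlation. The relevant Pauli operators have weight about $\sqrt n$, so the sharp order requires an estimate that is uniform in the degree. All proofs and calculations are given in Methods.

\section*{Conclusion and Discussion}

The region that governs information loss is determined by what the readout knows about the local frame. With unlimited knowledge it is the whole light cone, and the bound of Ref.~\cite{li} is exact in the Hilbert--Schmidt normalization. With $k$ bits it has $\Theta(k)$ qubits, up to an error exponentially small in $k$. Independent and correlated layers are thus described by one family of quantities $\Lambda_K$.

The constants in Theorem~\ref{thm:upper} are too large for present devices, so the result is a statement about scaling. The converse also allows the observable to be chosen along with $U$, subject to $\|O\|_2\le1$. For a fixed Pauli observable, the upper bound still applies and is attained in Example~\ref{ex:1}, but we have not proved a matching converse for every ensemble. We leave open whether, for observables of bounded operator norm, $X_V(T)$ can be replaced by a trace-norm quantity without a loss exponential in $k$.

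\section*{Methods}

For nonnegative weights $v=(v_B)$ indexed by sets, we write
\[
v(T)=\sum_{B\subseteq T}v_B,\qquad v^*(K)=\max_{|T|\le K}v(T).
\]

\subsection*{Proof of Eq.~\eqref{eq:indep}}

For $S\subseteq\Gamma$ meeting $\supp G$, collect the coefficients $m_P$ with $\supp P=S$ into a vector $m_S\in(\mathbb R^3)^{\otimes S}$. Collect the numbers $\Tr(PW\rho_0W^\dagger)$ into a vector $u_S$ in the same way. Set both vectors to zero for all other $S$.

Conjugation by $F_i$ acts on $(X,Y,Z)$ by an orthogonal matrix $R_i$, which is uniform on the rotation group $\Omega$ of the cube. Schur orthogonality gives
\begin{equation}
\E R_i=0,\qquad\E(R_i)_{pq}(R_i)_{p'q'}=\tfrac13\delta_{pp'}\delta_{qq'}.
\label{eq:schur}
\end{equation}
Therefore $\|u_S\|^2=w_S$, and Eq.~\eqref{eq:grad} becomes
\begin{equation}
\partial_\theta C=2\sum_Sf_S,\qquad f_S=\Bigl\langle m_S,\Bigl(\bigotimes_{i\in S}R_i\Bigr)u_S\Bigr\rangle,\qquad\sum_S\|m_S\|^2\le1.
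\label{eq:fS}
\end{equation}
For fixed $M$ and $W$, Eq.~\eqref{eq:schur} shows that the $f_S$ are centered and orthogonal, with
\begin{equation}
\E_Ff_S^2=3^{-|S|}\|m_S\|^2w_S.
\label{eq:second}
\end{equation}
This proves Eq.~\eqref{eq:indep}.

We also need to compare $w(T)$ with $X_V(T)$. If $S\subseteq\Gamma$ meets $\supp G$ in $t\ge1$ sites, a fraction $\frac12(1-(-1/3)^t)\ge\frac49$ of the Pauli operators with support $S$ anticommute with $G$. Each has $\E_F\lambda_P^2=3^{-|S|}w_S$. Hence
\begin{equation}
X_V(T)\le w(T)\le\tfrac94\,\E_FX_V(T),\qquad\Lambda_K\le\E\,w^*(K)\le\tfrac94\Lambda_K.
\label{eq:compare}
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:upper}}

We use three lemmas. The first is the weighted hypercontractive inequality. Let $\epsilon_i$ be independent uniform signs, and put $\epsilon^B=\prod_{i\in B}\epsilon_i$.

\begin{lemma}\label{lem:hyper}
Let $0<\alpha<1$ and $c=\alpha-1-\ln\alpha$, and let $r\ge1$ be an integer. For $B\subseteq[N]$, let $v_B\ge0$ and $a_B\in\mathbb R$, with $a_B=0$ whenever $v_B=0$. Then, with $0/0=0$,
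\[
\Bigl\|\sum_B\alpha^{|B|/2}a_B\epsilon^B\Bigr\|_{L^{2r}}^2\le\Bigl(\sum_B\frac{a_B^2}{v_B}\Bigr)\max_{T\subseteq[N]}e^{-c|T|/r}\,v(T).
\]
\end{lemma}

\begin{proof}
We use induction on $N$. The cases $N=0$ and $v=0$ are immediate. Otherwise, rescale $v$ so that the maximum equals one.

Write the polynomial as $g_0+\sqrt\alpha\,\epsilon_Ng_1$, where $g_0$ and $g_1$ do not involve $\epsilon_N$. Let $A_0$ and $A_1$ be the sums of $a_B^2/v_B$ over $B\not\ni N$ and $B\ni N$, respectively. For $t\ge0$ define
\[
h(t)=\E(g_0+\sqrt t\,\epsilon_Ng_1)^{2r}=\sum_{i=0}^r\binom{2r}{2i}t^i\,\E\bigl[g_0^{2r-2i}g_1^{2i}\bigr].
\]
This function is convex. We must show that $h(\alpha)\le(A_0+A_1)^r$.

Apply the induction hypothesis first to $g_0$. Then apply it to the coefficients $a_B\pm\sqrt t\,a_{B\cup\{N\}}$ with weights $v'_B=v_B+v_{B\cup\{N\}}$, where $B\subseteq[N-1]$. These satisfy
\[
v'(T)=v(T\cup\{N\})\le e^{c(|T|+1)/r},\qquad
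\frac{(a_B\pm\sqrt t\,a_{B\cup\{N\}})^2}{v'_B}\le\frac{a_B^2}{v_B}+t\,\frac{a_{B\cup\{N\}}^2}{v_{B\cup\{N\}}},
\]
the second by Cauchy--Schwarz. We obtain
\begin{equation}
h(0)\le A_0^r,\qquad h(t)\le e^c(A_0+tA_1)^r\quad(t\ge0).
\label{eq:h}
\end{equation}
If $A_1=0$, then $h$ is constant and we are done. If $A_0=0$, the claim follows from $e^c\alpha^r\le e^{\alpha-1}\le1$.

In the remaining case put $x=A_1/A_0$ and $x_*=(1/\alpha-1)/r$. The definition of $c$ gives
\begin{equation}
e^c(1+\alpha x_*)^r\le e^{c+1-\alpha}=1+rx_*\le(1+x_*)^r.
\label{eq:xstar}
\end{equation}
Suppose $x\ge x_*$. Since $(1+\alpha x)/(1+x)$ decreases in $x$, Eq.~\eqref{eq:xstar} implies $e^c(1+\alpha x)^r\le(1+x)^r$. The claim follows from Eq.~\eqref{eq:h} at $t=\alpha$.

Suppose instead that $x<x_*$. Convexity and Eqs.~\eqref{eq:h} and \eqref{eq:xstar} give
\[
h(\alpha)\le\Bigl(1-\frac x{x_*}\Bigr)h(0)+\frac x{x_*}\,h\Bigl(\frac{\alpha x_*}x\Bigr)\le A_0^r(1+rx)\le(A_0+A_1)^r.\qedhere
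\]
\end{proof}

\begin{lemma}\label{lem:growth}
If $v_B=0$ for $|B|>b$, then for integers $K'\ge K>b$,
\[
v^*(K')\le v^*(K)\exp\Bigl(\frac{b(K'-K)}{K-b}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $t\ge K$, and delete a uniformly random element from a set of size $t+1$. Each of its subsets of size at most $b$ survives with probability at least $1-b/(t+1)$. Hence
\[
v^*(t+1)\le\Bigl(1+\frac b{t+1-b}\Bigr)v^*(t)\le e^{b/(K-b)}v^*(t).
\]
Iterating proves the claim.
\end{proof}

The third lemma is the central estimate. It says that outside a set of frames of probability $2e^{-\ell}$, the gradient is controlled by $\mathcal O(\ell)$ qubits.

\begin{lemma}\label{lem:tail}
Fix $M$, $W$ and $j\ge1$. Let $f=\sum_{|S|\le j}f_S$, with $f_S$ as in Eq.~\eqref{eq:fS}. Let $\bar w_S=w_S$ for $|S|\le j$, and $\bar w_S=0$ otherwise. For every integer $\ell\ge j$,
\[
\Pr\nolimits_F\bigl[f^2>10\,\bar w^*(1400\ell)\bigr]\le2e^{-\ell}.
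\]
\end{lemma}

\begin{proof}
Put $L=\bar w^*(1400\ell)$ and $\cE=\{f>\sqrt{10L}\}$. We assume $\Pr(\cE)\ge e^{-\ell}$ and derive a contradiction. The same argument then applies to $-f$.

\emph{Step 1: fixing a few frames.} Let $\delta=1/30$. Choose $A\subseteq[n]$ and $\xi\in\Omega^A$ to maximize
\[
e^{-\delta|A|}\Pr(\cE\mid R_A=\xi).
\]
Comparison with $A=\emptyset$ gives $\Pr(\cE\mid R_A=\xi)\ge e^{\delta|A|-\ell}$, and hence $|A|\le30\ell$.

Let $\varphi(x)$ be the density of the remaining matrices $x=(R_i)_{i\notin A}$, conditioned on $\cE$ and $R_A=\xi$, relative to the uniform measure. Its marginal density on $B\subseteq A^c$ is $\varphi_B(x_B)=\Pr(\cE\mid R_A=\xi,R_B=x_B)/\Pr(\cE\mid R_A=\xi)$. By the preceding lower bound and by maximality,
\begin{equation}
\varphi\le e^\ell,\qquad\varphi_B\le e^{\delta|B|}.
\label{eq:dense}
\end{equation}
All expectations in the rest of this proof refer to uniform measures. By the definition of $\cE$,
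\begin{equation}
\E[\varphi(x)f(\xi,x)]>\sqrt{10L}.
\label{eq:contra}
\end{equation}

For $B\subseteq A^c$, let $\mu_B$ and $v_B$ be the sums of $\|m_S\|^2$ and $w_S$, respectively, over the sets $S$ with $|S|\le j$ and $S\setminus A=B$. Summing over the same sets, define a matrix with indices $p,q\in\{1,2,3\}^B$ by
\[
H_B(p,q)=\sum_S\Bigl\langle m_S(\cdot,p),\Bigl(\bigotimes_{i\in S\cap A}\xi_i\Bigr)u_S(\cdot,q)\Bigr\rangle .
\]
The $\xi_i$ are orthogonal, so Cauchy--Schwarz followed by summation over $p,q$ gives $\|H_B\|_{\rm F}^2\le\mu_Bv_B$. With the Frobenius inner product,
\[
f(\xi,x)=\sum_{B\subseteq A^c}\Bigl\langle H_B,\bigotimes_{i\in B}x_i\Bigr\rangle,\qquad\sum_B\mu_B\le1,\qquad v(T)=\bar w(T\cup A).
\]
Let $J_b$ be the contribution of the sets with $|B|=b$ to the left side of Eq.~\eqref{eq:contra}. We will prove that
\begin{equation}
J_b^2\le(9/10)^b\,L\sum_{|B|=b}\mu_B\qquad(0\le b\le j).
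\label{eq:J}
\end{equation}
For $b=0$ this holds because $v_\emptyset=\bar w(A)\le L$. Fix $b\ge1$.

\emph{Step 2: symmetrization.} Let $x'$ be an independent uniform copy of $x$, and put
\[
d_B(x,x')=\Bigl\langle H_B,\bigotimes_{i\in B}(x_i-x_i')\Bigr\rangle .
\]
Since $\E x_i'=0$, we have $J_b=\sum_{|B|=b}\E[\varphi(x)d_B(x,x')]$. By Eq.~\eqref{eq:schur}, the entries of $x_i-x_i'$ are orthogonal and have variance $2/3$. The function $d_B$ involves only the coordinates in $B$, so Eq.~\eqref{eq:dense} gives
\begin{equation}
\E[\varphi(x)d_B(x,x')^2]\le(2e^\delta/3)^{b}\,\mu_Bv_B.
\label{eq:d}
\end{equation}

We may generate $(x,x')$ by drawing independent uniform matrices $y=(y_i^+,y_i^-)_{i\notin A}$ and independent signs $\epsilon_i$, and setting $x_i=y_i^{\epsilon_i}$, $x_i'=y_i^{-\epsilon_i}$. Then $d_B(x,x')=\epsilon^Bd_B(y)$, where $d_B(y)=d_B(y^+,y^-)$. Define
\[
Z(y)=\E_\epsilon\varphi(x),\qquad D(y)=\sum_{|B|=b}\frac{d_B(y)^2}{v_B},\qquad g_y(\epsilon)=\sum_{|B|=b}d_B(y)\epsilon^B .
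\]
Here $d_B=0$ whenever $v_B=0$. We have $J_b=\E[\varphi g_y]$ and $\E Z=1$, and Eq.~\eqref{eq:d} gives
\begin{equation}
\E[ZD]\le(2e^\delta/3)^b\sum_{|B|=b}\mu_B.
\label{eq:ZD}
\end{equation}

\emph{Step 3: a moment adapted to the degree.} Take $r=\lceil30\ell/b\rceil$ and $\alpha=4/5$. Since $b\le\ell$,
\[
e^{\ell/r}\le e^{\delta b},\qquad br\le31\ell,\qquad c=\ln(5/4)-1/5>1/44.
\]
Let $v_{(b)}$ be the restriction of $v$ to sets of size $b$, and let $K_0=1365\ell$. Then
\[
\frac b{K_0-b}\le\frac b{44\cdot31\,\ell}\le\frac cr .
\]
Lemma~\ref{lem:growth} therefore yields
\[
\max_Te^{-c|T|/r}v_{(b)}(T)\le v_{(b)}^*(K_0)\le\bar w^*(K_0+|A|)\le L.
\]
By Lemma~\ref{lem:hyper}, $\|g_y\|_{L^{2r}}^2\le(5/4)^bLD(y)$. H\"older's inequality and $\varphi\le e^\ell$ give
\[
\E_\epsilon[\varphi|g_y|]\le Z^{1-1/(2r)}\bigl(\E_\epsilon[\varphi g_y^{2r}]\bigr)^{1/(2r)}\le Z^{1-1/(2r)}\bigl(e^{\ell/r}(5/4)^bLD\bigr)^{1/2}.
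\]
Averaging over $y$ and applying Cauchy--Schwarz, we find
\[
J_b^2\le e^{\ell/r}(5/4)^bL\ \E[Z^{1-1/r}]\ \E[ZD]\le\bigl(\tfrac56e^{2\delta}\bigr)^bL\sum_{|B|=b}\mu_B .
\]
The last step uses Eq.~\eqref{eq:ZD} and Jensen's inequality $\E Z^{1-1/r}\le1$. Since $\frac56e^{1/15}<\frac9{10}$, this proves Eq.~\eqref{eq:J}.

Finally, Cauchy--Schwarz over $b$ gives $\sum_bJ_b\le\bigl(L\sum_{b\ge0}(9/10)^b\bigr)^{1/2}=\sqrt{10L}$. This contradicts Eq.~\eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $W$. Definition~\ref{def:leak} implies that, for every nonnegative function $\psi$,
\begin{equation}
\E[\psi(M,F)\mid W]\le2^k\,\E_{M\sim Q(\cdot\mid W)}\,\E_F\,\psi(M,F).
\label{eq:change}
\end{equation}
Write $\partial_\theta C=2(f+f')$, where $f$ and $f'$ collect the terms of Eq.~\eqref{eq:fS} with $|S|\le j$ and $|S|>j$. Equations~\eqref{eq:second} and \eqref{eq:change} give
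\[
\E[f'^2\mid W]\le2^k\max_{|S|>j}3^{-|S|}w_S.
\]

To bound $f$, put $\ell_0=k+2j$, $t_\ell=10\,\bar w^*(1400\ell)$ and $t=t_{\ell_0}$. These thresholds depend only on $W$. For $\ell\ge2j$, Lemma~\ref{lem:growth} gives $t_{\ell+1}\le e^{1400/2799}t_\ell\le\frac53t_\ell$. Hence Lemma~\ref{lem:tail} shows that, for each fixed $M$ and each integer $i\ge0$,
\[
\Pr\nolimits_F\bigl[f^2>(5/3)^it\bigr]\le2e^{-\ell_0-i}.
\]
If $t=0$, then $f=0$. Otherwise, integrating this tail gives
\[
\E_F(f^2-t)_+\le\sum_{i\ge0}\tfrac23\bigl(\tfrac53\bigr)^it\cdot2e^{-\ell_0-i}\le\tfrac72\,t\,e^{-\ell_0}.
\]
We apply Eq.~\eqref{eq:change} only to the excess $(f^2-t)_+$. Since $2^ke^{-\ell_0}\le e^{-2}$,
\[
\E[f^2\mid W]\le t+\tfrac72e^{-2}t\le15\,w^*(1400\ell_0).
\]
Now use $(\partial_\theta C)^2\le8f^2+8f'^2$, average over $W$, and apply Eq.~\eqref{eq:compare}. As $8\cdot15\cdot\frac94=270$, we obtain Eq.~\eqref{eq:main}.

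For Eq.~\eqref{eq:simple}, take $j=2k+s$. Then $1400(k+2j)\le7000(k+s)$, and Eq.~\eqref{eq:xi} gives $2^{k+3}\Xi_j\le\frac{16}3(8/9)^k(2/3)^s$.
\end{proof}

To prove Remark~\ref{rem:mi}, let $Q(\cdot\mid W)$ be the conditional law of $M$. Let $\zeta$ be the density of $\Pr(M\in\cdot\mid F,W)$ with respect to $Q$. Since $x\log_2(1/x)\le1$ on $(0,1]$, we have $\E(\log_2\zeta)_+\le I+1$, and so $\Pr(\zeta>2^k)\le(I+1)/k$. On this event we use $(\partial_\theta C)^2\le4$. Equation~\eqref{eq:change} holds when its left side is restricted to the complementary event, and the preceding proof applies there unchanged.

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $N$ be a Hermitian operator supported in $\Gamma$ that anticommutes with $G$. Then $M=iNG$ is Hermitian, and
\begin{equation}
\|M\|_2=\|N\|_2,\qquad i[G,M]=2N.
\label{eq:N}
\end{equation}
We always multiply $M$ by an independent uniform sign, so that the variance of the gradient equals its second moment.

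Given $W$, choose $T\subseteq\Gamma$ to maximize $w(T)$ subject to $|T|\le\lfloor k/5\rfloor$. Send $(F_i)_{i\in T}$ as the message, which has $24^{|T|}\le2^k$ possible values. The readout then knows $\lambda_P$ for every $P$ supported in $T$, and can use
\[
N=X_V(T)^{-1/2}\sum_{\substack{\supp P\subseteq T\\PG=-GP}}\lambda_PP,
\]
with $N=0$ if $X_V(T)=0$. This gives $(\partial_\theta C)^2=4X_V(T)$. By Eq.~\eqref{eq:compare},
\[
\cV(k)\ge4\,\E X_V(T)\ge\tfrac{16}9\,\E\,w^*(\lfloor k/5\rfloor)\ge\tfrac{16}9\Lambda_{\lfloor k/5\rfloor}.
\]
If $k\ge5|\Gamma|$, take $T=\Gamma$. The variance is then $4\Lambda_{|\Gamma|}$, which matches Eq.~\eqref{eq:easy}.

For the remaining bound, use $W$ to choose a set $S\subseteq\Gamma$ that meets $\supp G$ and maximizes $3^{-|S|}w_S$. Let $N$ be a Pauli operator with support $S$ that anticommutes with $G$. This readout has zero leakage, and its variance is $4\Xi_0$ by Eq.~\eqref{eq:second}.
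\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}

\begin{proof}
Theorem~\ref{thm:lower} gives $\Lambda_K\le\cV(5K)$, so (i) implies (ii). Conversely, assume (ii), and fix positive integers $a$ and $p$. Apply Eq.~\eqref{eq:simple} with $k=ak_n$ and $s=2pk_n$. The first term is $n^{-\omega(1)}$, and the second is at most $6n^{-p}$. Since $p$ is arbitrary, (i) follows. The exponential statement follows from the same two inequalities, with $k$ and $s$ chosen as sufficiently small multiples of $n$.
\end{proof}

\subsection*{Calculation of Example~\ref{ex:1}}

Let $u_P=\Tr(PW\rho_0W^\dagger)$ and $d=\binom n{n/2}\ge2^n/(n+1)$. The Haar second-moment formula gives $\Var u_P\le1/(d+1)$. The number of Pauli operators of weight at most $n/10$ is at most $2^{nh_2(1/10)}3^{n/10}\le2^{0.63n}$, where $h_2$ is the binary entropy.

The mean $\E u_P$ vanishes unless $P=\prod_{l\in S}Z_l$ for some $S$. In that case it equals $\E\prod_{l\in S}z_l$, where $z$ is a uniformly random balanced sign string. Since $\prod_l(1+tz_l)=(1-t^2)^{n/2}$, this mean is zero for odd $|S|$. For $|S|=2i$ its modulus is
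\[
\gamma_i=\binom{n/2}i\Big/\binom n{2i}=\prod_{l=1}^i\frac{2l-1}{n-2l+1}.
\]
Let $K\le n/10$. Using Eq.~\eqref{eq:compare} and $u_P^2\le2(\E u_P)^2+2(u_P-\E u_P)^2$, we get
\[
\Lambda_K\le2\sum_{i\ge1}\binom{K-1}{2i-1}\gamma_i^2+\frac{2\cdot2^{0.63n}}d .
\]
The first summand is $(K-1)/(n-1)^2$. The ratio of consecutive nonzero summands is at most $\frac32K^2/(n-K)^2<\frac12$. Hence $\Lambda_K=\mathcal O(K/n^2)$. Take $s=4k$ in Eq.~\eqref{eq:simple}, so that $(2/3)^s\le4^{-k}\le n^{-2}$. This gives $\cV(k)=\mathcal O(k/n^2)$.

For the lower bound, let $q$ be the largest odd integer with $5(q+1)\le k$, and send $F_1,\dots,F_{q+1}$. Put $\tilde Z_l=F_lZ_lF_l^\dagger$ and
\[
N=\tilde Z_1\,\mathrm{sign}(\tilde Z_2+\dots+\tilde Z_{q+1}).
\]
With probability $2/3$, independently of $W$, the operator $N$ anticommutes with $G$. In that case take $M=\pm iNG$, and otherwise take $M=\pm G$, with a random sign. Either way $M$ is a traceless Hermitian involution, so it is realized by $O=Z_1$ and some unitary $U$.

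Let $Y=z_2+\dots+z_{q+1}$. Since $\E[z_1\mid z_2,\dots,z_{q+1}]=-Y/(n-q)$,
\[
\E_W\Tr(N\rho_V)=-\frac{\E|Y|}{n-q}.
\]
We have $\E Y^2=q(n-q)/(n-1)\ge q/2$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement~\cite{hoeffding}, so $\E Y^4\le3q^2$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}=\Omega(\sqrt q)$. By Eq.~\eqref{eq:N} and Jensen's inequality, the variance is $\Omega(k/n^2)$.

Finally, every state satisfies
\begin{equation}
X_V([n])=2^{n-2}\,\|\rho_V-G\rho_VG\|_{\rm F}^2 .
\label{eq:full}
\end{equation}
For a pure state this equals $2^{n-1}(1-\lambda_G^2)$. Since $\E_F\lambda_G^2\le1/3$, we get $\Lambda_n\ge2^n/3$. Also $\Xi_0\ge\E w_{\{1,2\}}/9\ge\gamma_1^2/9$. These estimates give the stated sizes of the bounds in Eq.~\eqref{eq:easy}.

\subsection*{Calculation of Example~\ref{ex:2}}

A uniformly random pure stabilizer state has nonzero expectation for a given nonidentity Pauli operator with probability $1/(2^n+1)$. A union bound over the at most $2^{0.63n}$ operators of weight at most $n/10$ shows that $\sigma$ exists.

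For $|S|\le n/10$, we have $w_S=\tau^2$ if $S=\{1\}\cup B_i$ for some $i$, and $w_S=0$ otherwise. Therefore
\[
w^*(K)=\tau^2\lfloor(K-1)/b\rfloor\qquad(1\le K\le n/10).
\]
For $k\ge10b$, Theorem~\ref{thm:lower} and Eq.~\eqref{eq:compare} give $\cV(k)=\Omega(\tau^2k/b)$. Equation~\eqref{eq:simple} with $s=4b$ gives the matching upper bound, because $(2/3)^{4b}\le\tau^2$.

Since $p\tau\to0$ and the first qubit of $\sigma$ is maximally mixed, Eq.~\eqref{eq:full} gives $\Lambda_n=\Omega(2^n)$. Moreover,
\[
2^{k+2}\,\Xi_0\ge2^{k+2}\,3^{-b-1}4^{-b}\ge2^{6b}.
\]
Thus both bounds in Eq.~\eqref{eq:easy} diverge.

\end{document}
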